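# An entropy power inequality for empirical risk minimization in transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Manton, Aickelin and Zhu bounded the generalization error of weighted empirical risk minimization (ERM) through the information that the hypothesis $W$ carries about source data $S$ and target data $S'$. We ask how small this information can be. For smooth, possibly nonconvex $d$-parameter models with Gaussian target data and an *arbitrary* source, we prove the sharp inequality $e^{-2I(W;S)/d}+e^{-2I(W;S')/d}\le1$. It extends the entropy power inequality with one Gaussian summand from sums to minimizers, with no curvature term. For smooth non-Gaussian data, we show that the individual-sample generalization bound is at least of the parameter-counting order, on every instance and for every weight. Some assumption on the data is necessary. Using secure computation, we construct in every dimension a smooth, strongly convex ERM whose output has a density and carries at most $100/n$ nats about each of the $n$ samples.

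## I. Introduction

A learner with few samples from the distribution of interest can borrow samples from a related one. A standard method minimizes a weighted combination of the two empirical risks [1]. Building on [2]–[4], Wu *et al.* [5] bounded its generalization error using the divergence between the two distributions and the mutual information $I(W;Z_i)$ between the minimizer and each sample. They evaluated this information exactly for a Gaussian mean and numerically for logistic regression. They also noted that the bound is hard to optimize, since the information depends implicitly on the weight.

The known limitations of such bounds mostly concern specially chosen problems. Haghifam *et al.* [6] gave convex problems on which the bounds fail for gradient descent. Livni [7] showed that for every accurate learner, some convex problem forces dimension-dependent individual-sample information. Attias *et al.* [8] proved lower bounds for conditional mutual information. In the other direction, Harutyunyan *et al.* [9] constructed a data-dependent algorithm with $I(W;Z_i)=0$.

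Lower bounds that hold on *every* instance are classical when $W$ is a sum of independent vectors. They follow from the entropy power inequality (EPI) [10] and from the monotonicity of entropy [11], which gives $I(W;Z_i)\ge\frac d2\log\frac n{n-1}$ for a sample mean. A nonlinear minimizer generally discards part of the sum, so data processing does not transfer these bounds to it. Our contributions are the following.

1. We prove an EPI for weighted ERM with a Gaussian target and an arbitrary source. The Gaussian mean example attains equality.
2. For smooth data distributions, which need not be Gaussian or log-concave, we bound the generalization bound of [5] from below for all weights. The constant is asymptotically sharp for Gaussian data.
3. We show that for general distributions the inequality of [11] fails for strongly convex ERM, by a factor of order $d$.

## II. Problem formulation and main results

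The target sample $S'=(Z_1,\dots,Z_{\beta n})$ is IID from $\mu'$. The source sample $S=(Z_{\beta n+1},\dots,Z_n)$ is IID from $\mu$ and independent of $S'$. Here $0<\beta<1$, and logarithms are natural.

### A. Empirical risk minimization

For $\alpha\in[0,1]$, put $a_i=\alpha/(\beta n)$ on target samples and $a_i=(1-\alpha)/((1-\beta)n)$ on source samples. Then
$$\|a\|^2=\frac1n\left(\frac{\alpha^2}{\beta}+\frac{(1-\alpha)^2}{1-\beta}\right).$$
The hypothesis $W$ minimizes $\hat L_\alpha(w)=\sum_i a_i\ell(w,Z_i)$. Its generalization error is $L_{\mu'}(W)-\hat L_\alpha(W)$, where $L_{\mu'}$ is the target risk. If the loss has an $r^2$-subgaussian lower tail under $P_W\otimes\mu'$, then [5, Theorem 1] bounds the expected generalization error by
$$\mathcal B_\alpha=\sqrt{2r^2}\Big(\sum_{i\le\beta n}a_i\sqrt{I(W;Z_i)}+\sum_{i>\beta n}a_i\sqrt{I(W;Z_i)+D(\mu\|\mu')}\Big).\tag{1}$$

By a *smooth $d$-parameter model* we mean a loss
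$$\ell(w,z)=b(w)+c(z)-\langle z,\phi(w)\rangle,\qquad z\in\mathbb R^N.\tag{2}$$
Here $w$ ranges over a $d$-dimensional smooth manifold $\mathcal W$, such as an open subset of $\mathbb R^d$. The maps $b$ and $\phi$ are $C^2$, and $\phi$ is injective with derivative of rank $d$. This includes nonlinear least squares over an embedded model, with any $C^2$ regularizer.

We assume that the minimum is attained almost surely. We assume no convexity, and $N$ may be arbitrarily large.

### B. An entropy power inequality for source and target

**Theorem 1 (EPI for ERM).** *Consider a smooth $d$-parameter model with $\alpha>0$. Let $\mu'$ be a nondegenerate Gaussian and let $\mu$ be arbitrary. Then*
$$e^{-2I(W;S')/d}+e^{-2I(W;S)/d}\le1.\tag{3}$$
*More generally, for $1\le k\le\beta n$,*
$$e^{-2I(W;Z_1,\dots,Z_k)/d}+\frac{k}{\beta n}\,e^{-2I(W;S)/d}\le1.\tag{4}$$

The proofs are in the appendices. Section III-A shows that equality is attained along the whole boundary curve of (3). Taking $k=1$ gives
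$$I(W;Z_1)\ge\frac{d}{2\beta n}\,e^{-2I(W;S)/d}.$$
Thus a hypothesis can carry much less than $d/(\beta n)$ nats about each target sample only by carrying much more than $d$ nats about the source.

**Remark 1.** The proof allows the source part of the empirical risk to be any random $C^2$ function independent of $S'$. Minimization is essential: the sum modulo one of two independent uniform variables is independent of each of them.

**Remark 2.** For $\phi(w)=w$, inequality (3) is Shannon's EPI with one Gaussian summand. For least squares, it applies to the nearest point to such a sum on a $d$-dimensional submanifold, whatever its curvature or codimension.

The proof draws on Rioul's transport approach to the EPI [12] and on the Prékopa–Leindler argument of Bobkov and Ledoux [13]. Transport from an ambient measure to a submanifold, and its Jacobian, appear in the work of Brendle [14] and Brendle and Eichmair [15] on Sobolev inequalities; see also [16]. The additional step here is to shift each transport cell along its own barycenter.

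### C. Lower bound for non-Gaussian data

Call a law on $\mathbb R^N$ *$(\sigma,\kappa)$-regular* if it has a density $e^{-U}$ with $U\in C^2$ and
$$\nabla^2U\preceq\frac{\kappa^2}{\sigma^2}I,\qquad \mathbb Ee^{\langle v,Z-\mathbb EZ\rangle}\le e^{\sigma^2|v|^2/2}\quad\text{for all }v.$$
An isotropic Gaussian has $\kappa=1$. Section III-B gives multimodal examples with $\kappa$ independent of the dimension.

**Theorem 2 (Individual-sample information of ERM).** *If $\mu$ and $\mu'$ are $(\sigma,\kappa)$-regular, then every smooth $d$-parameter model satisfies*
$$\sum_{i=1}^n a_i\sqrt{I(W;Z_i)}\ \ge\ \|a\|\sqrt{\frac d{2\kappa}}.$$

**Corollary 1 (Limit of the generalization bound).** *Under these assumptions, write $D=D(\mu\|\mu')$. For every $\alpha\in[0,1]$,*
$$\frac{\mathcal B_\alpha^2}{r^2}\ \ge\ \frac{d}{\kappa n}\left(\frac{\alpha^2}{\beta}+\frac{(1-\alpha)^2}{1-\beta}\right)+2(1-\alpha)^2D\ \ge\ \frac{d}{\kappa(\beta n+n_{\rm eff})},$$
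*where $n_{\rm eff}=\big(\frac1{(1-\beta)n}+\frac{2\kappa D}{d}\big)^{-1}$.*

Indeed, the triangle inequality in $\mathbb R^2$ gives
$$\frac{\mathcal B_\alpha^2}{2r^2}\ge\Big(\sum_i a_i\sqrt{I(W;Z_i)}\Big)^2+(1-\alpha)^2D.$$
Now apply Theorem 2 and the inequality $\alpha^2/x+(1-\alpha)^2/y\ge1/(x+y)$.

Up to a logarithm, the first term has the form of the VC bound in [1]. No choice of weight or smooth regularizer removes it. In the resulting lower bound, the entire source counts as at most $d/(2\kappa D)$ target samples.

### D. A convex ERM with dimension-free information

The inequality of [11] needs no quantitative regularity of the data. One might therefore expect $I(W;Z_i)\gtrsim d/n$ whenever a well-conditioned convex ERM has a density. This is false.

**Theorem 3 (Dimension-free information).** *Let $d\ge1$, $n\ge3$, $0<\varepsilon<1$ and $\alpha=\beta$. There are a smooth $d$-parameter model on $\mathbb R^d$ and a compactly supported law $\mu=\mu'$ such that:*

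1. *almost surely, $\ell(\cdot,Z)$ is nonnegative and $C^\infty$, with $(1-\varepsilon)I\preceq\nabla_w^2\ell\preceq(1+\varepsilon)I$;*
2. *$W$ has a density on $\mathbb R^d$;*
3. *$I(W;Z_i)\le100/n$ for every $i$.*

The minimizer encodes the transcript of a secure computation among three of the samples. The protocol adapts one-time truth tables [17].

**Remark 3.** Theorems 1 and 2 limit the information terms, and hence the bound (1). The true generalization error can be much smaller. We do not know whether (3) holds when both laws are arbitrary and $W$ has a density, or whether the order $1/n$ in Theorem 3 is the smallest possible.

## III. Examples

### A. Regularized estimation of a Gaussian mean

Let $\mu=\mathcal N(m,\sigma^2I_d)$, $\mu'=\mathcal N(m',\sigma^2I_d)$ and $\ell(w,z)=|w-z|^2+\tau|w|^2$ with $\tau\ge0$. This is a weighted and regularized form of the example in [4], [5]. We have $W=(1+\tau)^{-1}\sum_i a_iZ_i$, so for any index set $A$,
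$$e^{-2I(W;Z_A)/d}=1-\sum_{i\in A}\frac{a_i^2}{\|a\|^2}.$$
Hence (3) and (4) are equalities. As $\alpha$ ranges over $(0,1)$, the pair $(I(W;S),I(W;S'))$ traces the boundary of (3). For fixed $\alpha$ and $\beta$, the ratio of the two sides of Theorem 2 tends to one as $n\to\infty$.

If $m=m'$, the expected generalization error is $2\sigma^2d\|a\|^2/(1+\tau)$. It vanishes as $\tau\to\infty$, while the information terms do not change.

### B. Low-rank matrix transfer

Let $\mathcal W$ consist of the $p\times p$ matrices of rank $j<p$, and let $\ell(w,z)=\|w-z\|_F^2$. The problem is nonconvex, $W$ is a truncated singular value decomposition of $\sum_i a_iZ_i$, and $d=j(2p-j)$. With Gaussian target data, Theorem 1 applies to every source.

Now suppose that in each domain $Z=B+\sigma_0G$. Here $G$ is standard Gaussian and independent of $B$, and $B$ has independent entries in $[-R,R]$. Then $Z$ is $(\sigma_0^2+R^2)$-subgaussian, and
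$$\nabla^2U(z)=\sigma_0^{-2}I-\sigma_0^{-4}\operatorname{Cov}(B\mid Z=z)\preceq\sigma_0^{-2}I.$$
Corollary 1 therefore holds with $\kappa=\sqrt{1+R^2/\sigma_0^2}$, at every sample size and without a spectral gap.

## Appendix A. Convex cells

We use the area formula and the following standard results.

- **Alexandrov's theorem** [18, Theorem 14.25]. At almost every point, a locally semiconvex function has a second-order expansion, and its gradient is approximately differentiable with the corresponding Hessian as derivative.
- **$C^1$ approximation** [19, 3.1.16]. An almost everywhere approximately differentiable map agrees with $C^1$ maps on countably many Borel sets covering almost all of its domain.
- **Locality.** Two such maps have equal approximate derivatives almost everywhere on the set where they agree.
- **McCann's theorem** [20]. Every probability law on $\mathbb R^N$ is the image of the standard Gaussian under the gradient of a convex function.
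- **Prékopa–Leindler** (see [13]). If nonnegative measurable functions satisfy $f_3((1-\epsilon)x+\epsilon z)\ge f_1(x)^{1-\epsilon}f_2(z)^\epsilon$ for all $x,z$, then $\int f_3\ge(\int f_1)^{1-\epsilon}(\int f_2)^\epsilon$.

Partition $\mathcal W$ into countably many Borel pieces, each inside a chart. Derivatives, densities and $dw$ refer to these charts. Put $J=\det(D\phi^TD\phi)^{1/2}$.

For a proper lower semicontinuous convex function $g$ on $\mathbb R^N$, define the closed convex *cells*
$$K_g(w)=\partial g(\phi(w)),\qquad \mathcal D_g=\{w:K_g(w)\ne\emptyset\}.$$
We have $x\in K_g(w)$ exactly when $\phi(w)\in\partial g^*(x)$. Since $\phi$ is injective, almost every $x$ lies in at most one cell. Also, for $c,\bar c>0$,
$$cK_g(w)+\bar cK_{\bar g}(w)\subseteq K_{cg+\bar c\bar g}(w).\tag{5}$$

Locally, choose a $C^1$ matrix $E(w)$ whose columns form an orthonormal basis of $\ker D\phi(w)^T$. For a $C^1$ map $p$, the solutions of $D\phi(w)^Tx=p(w)$ are parametrized by the $C^1$ map
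$$\Psi(w,y)=D\phi(D\phi^TD\phi)^{-1}p(w)+E(w)y,\qquad y\in\mathbb R^{N-d}.\tag{6}$$

To relate cells to ERM, suppose that $X$ has a density and $W$ minimizes $u(w)-\langle X,\phi(w)\rangle$, where $u\in C^2$. Put $h(x)=\sup_w\{\langle x,\phi(w)\rangle-u(w)\}$ and $g=h^*$. Then $\phi(W)\in\partial h(X)$, so $X\in K_g(W)$. In particular, $W$ is almost surely unique and a function of $X$.

Moreover, $W$ has a density. Indeed, $D\phi(W)^TX=\nabla u(W)$, and (6) with $p=\nabla u$ maps $A\times\mathbb R^{N-d}$ to a null set whenever $A$ is null.

**Lemma 1.** *To each $g$ one can associate a vector $p_g(w)$ and a symmetric matrix $Q_g(w)$, defined for almost every $w\in\mathcal D_g$, with the following properties.*

*(a) Every $x\in K_g(w)$ satisfies*
$$D\phi(w)^Tx=p_g(w),\qquad H_g(w,x):=Q_g(w)-\sum_jx_j\nabla^2\phi_j(w)\succeq0.$$

*(b) For $c,\bar c>0$, we have $Q_{cg+\bar c\bar g}=cQ_g+\bar cQ_{\bar g}$ almost everywhere on $\mathcal D_g\cap\mathcal D_{\bar g}$.*

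*(c) For a probability density $f$ on $\mathbb R^N$, put*
$$\rho_g(w)=\frac1{J(w)}\int_{K_g(w)}f(x)\det H_g(w,x)\,d\mathcal H^{N-d}(x).$$
*Then $\int\rho_g\le1$. Suppose that $X\sim f$, that $W$ has a density, and that $X\in K_g(W)$ almost surely. Then $W$ has density $\rho_g$, and the law of $X$ given $W=w$ is proportional to $f\det H_g$ on $K_g(w)$.*

*Proof.* For large integers $R$, let
$$u_R(w)=\sup_{|x|\le R}\{\langle x,\phi(w)\rangle-g^*(x)\}.$$
This function is finite and at most $g\circ\phi$. It is locally semiconvex, since the functions in the supremum have locally uniformly bounded Hessians.

Suppose that $x\in K_g(w)$ and $|x|\le R$. Then $u_R(w)=g(\phi(w))$, and $w$ minimizes $u_R-\langle x,\phi\rangle$. On the closed set of such $w$, define $p_g=\nabla u_R$ and $Q_g=\nabla^2u_R$. By locality, these definitions agree almost everywhere for different $R$. The first- and second-order conditions for a minimum give (a). Locality and (5) give (b).

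For (c), partition almost all of $\mathcal D_g$ into countably many Borel sets on which (6) is defined and $p_g$ agrees with a $C^1$ map $p$ satisfying $Dp=Q_g$. Differentiating $D\phi^T\Psi=p$ gives
$$\begin{pmatrix}D\phi^T\\E^T\end{pmatrix}D\Psi=\begin{pmatrix}H_g(w,\Psi)&0\\ *&I\end{pmatrix}.$$
Hence $|\det D\Psi|=\det H_g/J$ on the cells. Almost every $x$ lies in at most one cell. The area formula therefore identifies Lebesgue measure on the union of these cells with $J^{-1}\det H_g\,d\mathcal H^{N-d}\,dw$. This proves $\int\rho_g\le1$. It also proves the remaining claims, because a variable $W$ with a density avoids the discarded null set. ∎

From now on we omit $w$ from $H_g(w,x)$.

**Lemma 2.** *For $X$ and $W$ as in Lemma 1(c), assume $\mathbb E|X|<\infty$ and put $m(w)=\mathbb E[X\mid W=w]$. For $P_W$-almost every $w$, we have $m(w)\in K_g(w)$ and, for all $t\ge0$,*
$$\mathbb E\left[\log\frac{\det(H_g(X)+tH_g(m))}{\det H_g(X)}\,\middle|\,W=w\right]\ge d\log(1+t).$$

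*Proof.* The cell is closed and convex, so it contains $m$. By Lemma 1(c), $H_g(X)\succ0$ almost surely. By concavity of $\log\det$, the integrand is at least
$$d\log(1+t)+\frac t{1+t}\big(\log\det H_g(m)-\log\det H_g(X)\big).$$
Since $H_g$ is affine in $x$, Jensen's inequality shows that the last term has nonnegative conditional mean. ∎

## Appendix B. Proof of Theorem 1

We may assume $I(W;S)<\infty$. Write each target sample as $Z_i=\mathbb EZ_i+\Sigma^{1/2}G_i$, and put $\xi=(\beta n)^{-1/2}\sum_{i\le\beta n}G_i$. Replace $\phi$ by $\alpha(\beta n)^{-1/2}\Sigma^{1/2}\phi$. Then $W$ minimizes
$$F(w,S)-\langle\xi,\phi(w)\rangle,$$
where $F(\cdot,S)\in C^2$, and $\xi$ has the standard Gaussian density $\gamma$ and is independent of $S$. Define
$$m(w)=\mathbb E[\xi\mid W=w],\qquad m_s(w)=\mathbb E[\xi\mid W=w,S=s],$$
$$M_0=\mathbb E|m(W)|^2,\qquad M_1=\mathbb E|m_S(W)|^2.$$

**Lemma 3.** *For every $\theta\ge1$,*
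$$2I(W;S)\ge2d\log\theta+M_1-\theta^2M_0.\tag{7}$$
*Consequently, $M_1\ge d$ and $M_0\ge e^{-2I(W;S)/d}M_1$.*

*Proof.* We use Lemma 1 with $f=\gamma$ throughout.

*Step 1: two families of cells.* Given $S=s$, Appendix A provides a convex $g_s$ with $\xi\in K_{g_s}(W)$. Denote its cells, matrices and density by $K_s$, $H_s$ and $\rho_s$. Let $\rho$ be the unconditional density of $W$.

Let $\zeta\sim\gamma$. McCann's theorem gives a convex $\bar h$ such that $\nabla\bar h(\zeta)$ has the law of $\phi(W)$. Put $\bar g=\bar h^*$ and $\bar W=\phi^{-1}(\nabla\bar h(\zeta))$. Then $\zeta\in K_{\bar g}(\bar W)$, so $\rho_{\bar g}=\rho$. Denote the cells and matrices of $\bar g$ by $\bar K$ and $\bar H$, and set $\bar m(w)=\mathbb E[\zeta\mid\bar W=w]$. Note that $\mathbb E|\bar m(W)|^2\le N$.

*Step 2: interpolation.* For almost every $s$ we have $\rho_s\ll\rho$. Fix such an $s$ and $0<\epsilon<1$, and put
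$$g_\epsilon=(1-\epsilon)g_s+\epsilon\theta\bar g,\qquad t=\theta-1.$$
The following holds for $\rho_s$-almost every $w$. Take $x\in K_s(w)$ and $z\in\bar K(w)$, and set
$$z'=z+t\bar m,\qquad x_\epsilon=(1-\epsilon)x+\epsilon z'.$$
By convexity, $z'\in\theta\bar K(w)$. Hence $x_\epsilon\in K_{g_\epsilon}(w)$ by (5). Lemma 1(b) gives
$$H_{g_\epsilon}(x_\epsilon)=(1-\epsilon)H_s(x)+\epsilon\big(\bar H(z)+t\bar H(\bar m)\big).$$
The Gaussian density satisfies
$$\gamma(x_\epsilon)=\gamma(x)^{1-\epsilon}\gamma(z')^\epsilon e^{\epsilon(1-\epsilon)|x-z'|^2/2}.$$
With $v=m_s-\theta\bar m$, we also have
$$|x-z'|^2\ge|v|^2+2\langle v,x-m_s\rangle-2\langle v,z-\bar m\rangle.$$
These three relations and the concavity of $\log\det$ yield
$$\gamma(x_\epsilon)\det H_{g_\epsilon}(x_\epsilon)\ge e^{\epsilon(1-\epsilon)|v|^2/2}f_1(x)^{1-\epsilon}f_2(z)^\epsilon,\tag{8}$$
where
$$f_1(x)=\gamma(x)\det H_s(x)\,e^{\epsilon\langle v,x-m_s\rangle},$$
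$$f_2(z)=\gamma(z+t\bar m)\det\big(\bar H(z)+t\bar H(\bar m)\big)\,e^{-(1-\epsilon)\langle v,z-\bar m\rangle}.$$

*Step 3: integration within a cell.* Apply Jensen's inequality under the conditional laws in Lemma 1(c). For $f_2$, also use Lemma 2 and the identity $\gamma(z+t\bar m)=\gamma(z)e^{-t\langle z,\bar m\rangle-t^2|\bar m|^2/2}$. This gives
$$\int_{K_s(w)}f_1\ge J\rho_s,\qquad \int_{\bar K(w)}f_2\ge J\rho\,\theta^de^{-(\theta^2-1)|\bar m|^2/2}.$$
By Lemma 1(a), all three cells lie in translates of $\ker D\phi(w)^T$. We may therefore apply Prékopa–Leindler to (8), extending the functions by zero outside their cells. If $N=d$, the cells are points and (8) suffices. We obtain
$$\frac1\epsilon\log\frac{\rho_{g_\epsilon}}{\rho_s}\ge-\log\frac{\rho_s}{\rho}+d\log\theta-\frac{\theta^2-1}2|\bar m|^2+\frac{1-\epsilon}2|m_s-\theta\bar m|^2.$$

*Step 4: integration over cells.* Since $\int\rho_{g_\epsilon}\le1$, the left side has nonpositive mean under $\rho_s$. Integrate against $\rho_s$, average over $s$, and let $\epsilon\downarrow0$. With all functions evaluated at $W$, and using $\mathbb E[m_S\mid W]=m$,
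$$\begin{aligned}2I(W;S)&\ge2d\log\theta-(\theta^2-1)\mathbb E|\bar m|^2+\mathbb E|m_S-\theta\bar m|^2\\&=2d\log\theta+M_1-\theta^2M_0+\mathbb E|\bar m-\theta m|^2.\end{aligned}$$
This proves (7).

Choosing $\theta=e^{I(W;S)/d}$ gives $M_0\ge e^{-2I(W;S)/d}M_1$. Finally, apply (7) to the problem in which $S$ is fixed at $s$. It reads
$$(\theta^2-1)\,\mathbb E\big[|m_s(W)|^2\mid S=s\big]\ge2d\log\theta.$$
Divide by $\theta^2-1$, let $\theta\downarrow1$, and average over $s$ to get $M_1\ge d$. ∎

We now prove (4). Put $\lambda=k/(\beta n)$ and $Y=k^{-1/2}\sum_{i\le k}G_i$. Then $Y=\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,\xi'$, where $\xi'$ is standard Gaussian and independent of $(\xi,S)$.

Let $P$ be the orthogonal projection onto the range of $D\phi(W)$, which has dimension $d$. The equation $D\phi(W)^T\xi=\nabla_wF(W,S)$ shows that $P\xi$ is determined by $(W,S)$. Thus $P\xi=Pm_S$, and
$$\mathbb E|P(\xi-m)|^2\le\mathbb E|m_S-m|^2=M_1-M_0.$$
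It follows that
$$\mathbb E|Y-\sqrt\lambda m|^2=N-\lambda M_0,\qquad \mathbb E|P(Y-\sqrt\lambda m)|^2\le\lambda(M_1-M_0)+(1-\lambda)d.$$

Fix $0<q<e^{-2I(W;S)/d}$ and put $\tau=1-\lambda q$. Let $\eta(\cdot\mid W)$ be the Gaussian density with mean $\sqrt\lambda m$ and covariance $\tau P+I-P$. Nonnegativity of relative entropy gives
$$\begin{aligned}2I(W;Y)&\ge2\,\mathbb E\log\frac{\eta(Y\mid W)}{\gamma(Y)}\\&\ge-d\log\tau+\lambda M_0-\frac{1-\tau}\tau\big(\lambda(M_1-M_0)+(1-\lambda)d\big)\\&=-d\log\tau+\frac\lambda\tau\Big(M_0-q\big(\lambda M_1+(1-\lambda)d\big)\Big).\end{aligned}$$
The last bracket is nonnegative, because $d\le M_1$ and $qM_1\le M_0$. Hence $e^{-2I(W;Y)/d}\le1-\lambda q$. Let $q\uparrow e^{-2I(W;S)/d}$ and use $I(W;Z_1,\dots,Z_k)\ge I(W;Y)$. This proves (4), and $k=\beta n$ gives (3). ∎

## Appendix C. Proof of Theorem 2

Let $e^{-U_i}$ be the density of $Z_i$. Put $\nu=\kappa^2/\sigma^2$ and $s_i=\nabla U_i(Z_i)$. Regularity gives
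$$U_i(z+v)\le U_i(z)+\langle v,\nabla U_i(z)\rangle+\nu|v|^2/2.\tag{9}$$
Since $\int e^{-U_i(z+v)}dz=1$, it follows that $\mathbb Ee^{-\langle v,s_i\rangle}\le e^{\nu|v|^2/2}$ for all $v$. Thus $s_i$ is centered and $\nu$-subgaussian.

The Donsker–Varadhan inequality, applied to linear functions under the law of $Z_i$ given $W$, now yields
$$\mathbb E\big|\mathbb E[Z_i-\mathbb EZ_i\mid W]\big|^2\le2\sigma^2I(W;Z_i),\qquad \mathbb E\big|\mathbb E[s_i\mid W]\big|^2\le2\nu I(W;Z_i).\tag{10}$$

Let $X=\sum_i a_iZ_i$ have density $f$, and put $\Gamma=\|a\|^{-2}\sum_i a_is_i$. Translating each $z_i$ by $a_iv/\|a\|^2$ translates the weighted sum by $v$. Apply (9) and Jensen's inequality in the convolution integral for $f$. For almost every $x$ and all $v$,
$$f(x+v)\ge f(x)\exp\Big(-\langle v,\mathbb E[\Gamma\mid X=x]\rangle-\frac{\nu|v|^2}{2\|a\|^2}\Big).\tag{11}$$

The hypothesis $W$ minimizes $b(w)-\langle X,\phi(w)\rangle$. Let $g$ be the associated convex function from Appendix A, and put $m(w)=\mathbb E[X\mid W=w]$. For $t>0$, translation by $tm$ maps $K_g(w)$ into $K_{(1+t)g}(w)$, and
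$$H_{(1+t)g}(x+tm)=H_g(x)+tH_g(m).$$
Recall that $W$ is a function of $X$. Lemma 1(c), Lemma 2, (11) and Jensen's inequality therefore give
$$\log\frac{\rho_{(1+t)g}(w)}{\rho_g(w)}\ge d\log(1+t)-t\langle m,\mathbb E[\Gamma\mid W=w]\rangle-\frac{\nu t^2|m|^2}{2\|a\|^2}.$$
The left side has nonpositive mean under $\rho_g$. Integrate, divide by $t$, and let $t\downarrow0$. Since $\mathbb E\Gamma=0$, we may center $X$ and obtain
$$d\le\mathbb E\big\langle\mathbb E[X-\mathbb EX\mid W],\ \mathbb E[\Gamma\mid W]\big\rangle.$$
By Cauchy–Schwarz, the triangle inequality in $L^2$ and (10), the right side is at most
$$\frac{2\sigma\sqrt\nu}{\|a\|^2}\Big(\sum_i a_i\sqrt{I(W;Z_i)}\Big)^2.$$
As $\sigma\sqrt\nu=\kappa$, the theorem follows. ∎

## Appendix D. Proof of Theorem 3

A *sum protocol* on IID seeds $\omega_1,\dots,\omega_n$ announces vectors
$$\pi_j=\sum_{i=1}^nf_j(\pi_{<j},\omega_i)\in\mathbb R^d,\qquad j=1,\dots,k.$$
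The functions $f_j$ are bounded, and all but the last take finitely many values. Integers are announced along the first coordinate axis. We first show that ERM can execute any such protocol, and then give a protocol that reveals little about each seed.

**Step 1: from a protocol to a loss.** For $j<k$, let $\mathcal P_j$ be the finite set of possible values of $(\pi_1,\dots,\pi_j)$. We choose $\delta_1,\dots,\delta_k>0$ inductively, and write $w_j(\pi)=\sum_{l\le j}\delta_l\pi_l$, with $w_0=0$. Fix a smooth function $\chi$ equal to one on the unit ball and zero outside the ball of radius two.

Suppose that $w_{j-1}$ is injective on $\mathcal P_{j-1}$. Choose $r_j>0$ so that its distinct values are more than $4r_j$ apart, and define
$$\psi_j(w,\omega)=\sum_{\pi\in\mathcal P_{j-1}}\chi\Big(\frac{w-w_{j-1}(\pi)}{r_j}\Big)\langle f_j(\pi,\omega),w\rangle.$$
Choose $\delta_j$ so small that $n\delta_j\psi_j$ and its Hessian are uniformly bounded in norm by $\varepsilon/k$, and
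$$\delta_j\sup|\pi_j|\le\frac1{2k}\min_{l\le j}r_l.$$
For $j<k$, this makes $w_j$ injective on $\mathcal P_j$, so the induction continues. Set
$$\ell(w,\omega)=1+\tfrac12|w|^2-n\sum_{j=1}^k\delta_j\psi_j(w,\omega).$$
This loss has property 1.

For the realized transcript, $|w_k-w_{j-1}|\le r_j/2$ for every $j$. Near $w_k$, the cutoff of the realized prefix therefore equals one, and the other cutoffs in $\psi_j$ vanish. All weights equal $1/n$, so
$$\nabla\hat L_\alpha(w_k)=w_k-\sum_j\delta_j\pi_j=0.$$
By strong convexity, $W=w_k$.

To put the loss in the form (2), take
$$Z=\big(0,(f_j(\pi,\omega))_{j,\pi}\big),\qquad \phi(w)=\Big(w,\ \big(n\delta_j\,\chi\big(\tfrac{w-w_{j-1}(\pi)}{r_j}\big)\,w\big)_{j,\pi}\Big).$$
Then $Z$ is bounded, and $\phi$ is injective with derivative of rank $d$. By data processing,
$$I(W;Z_i)\le I(\pi_1,\dots,\pi_k;\omega_i).\tag{12}$$

**Step 2: electing three samples.** Each seed contains $T$ independent labels. A label equals each of $\mathsf A,\mathsf B,\mathsf C$ with probability $1/n$, and is blank otherwise. Round $j\le T$ announces the three counts of the $j$th labels, encoded in base $n+1$. At the first round with counts $(1,1,1)$, the three label holders are *elected*, and all later election rounds announce zero. Call this part of the transcript $\Pi$.

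Write $c_j=e^{-j}j^j/j!$, which decreases in $j$. Representing the counts as Poisson variables conditioned on their total, we see that a round succeeds with probability $e^{-3}c_{n-3}/c_n\ge e^{-3}$. Hence the expected number of active rounds is at most $e^3$.

A nonnegative integer variable of mean one has entropy at most $2\log2$. Thus $H(\Pi)\le6e^3\log2<84$. By independence and symmetry of the seeds,
$$I(\Pi;\omega_i)\le84/n.\tag{13}$$
Choose $T$ so that the election fails with probability at most $1/(nd\log n)$.

**Step 3: producing a hidden vector.** Let $\mathcal G=\{0,\dots,d-1\}^d$, with coordinatewise addition $\oplus$ modulo $d$. A *table* assigns an integer vector of length $d$ to each element of $\mathcal G$, so it has $p=d^{d+1}$ entries. For $y\in\mathcal G$, let $\tau_y$ be the table $x\mapsto x\oplus y$.

Put $M=pd$ and $M'=(M+d)^p$. Let $[\cdot]$ enumerate the tables with entries in $\{0,\dots,M+d-1\}$ by $0,\dots,M'-1$. Use the same notation for an enumeration of $\mathcal G$ by $0,\dots,d^d-1$.

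Besides its labels, each seed contains a record $R$ of independent uniform variables:

- two elements $x,y\in\mathcal G$ and a vector $V\in[0,1)^d$;
- a table $u$ with entries in $\{0,\dots,M-1\}$;
- keys $K_1,K_2\in\{0,\dots,M'-1\}$ and $K_3\in\{0,\dots,d^d-1\}$.

After a successful election only the elected samples contribute, and superscripts indicate their roles. The next three announcements are
$$\pi_{T+1}=[u^{\mathsf C}]+K_1^{\mathsf A},\qquad \pi_{T+2}=[u^{\mathsf C}+\tau_{y^{\mathsf C}}]+K_2^{\mathsf B},\qquad \pi_{T+3}=[x^{\mathsf A}]+K_3^{\mathsf B}.$$
By subtracting their keys, $\mathsf A$ recovers $u^{\mathsf C}$, and $\mathsf B$ recovers $u^{\mathsf C}+\tau_{y^{\mathsf C}}$ and $x^{\mathsf A}$. In the final round, $\mathsf A$ contributes $V^{\mathsf A}-u^{\mathsf C}(x^{\mathsf A})$ and $\mathsf B$ contributes $V^{\mathsf B}+(u^{\mathsf C}+\tau_{y^{\mathsf C}})(x^{\mathsf A})$. Therefore
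$$\pi_{T+4}=(x^{\mathsf A}\oplus y^{\mathsf C})+V^{\mathsf A}+V^{\mathsf B}.$$
A contribution is defined to be zero if a decoded value is out of range, which never happens in an actual run.

After a failed election, the four announcements are $0,0,0$ and $\sum_iV_i$. In both cases the last announcement has a density given the earlier ones. This proves property 2.

**Step 4: the information revealed.** Let $\Pi'$ denote the last four announcements, and first condition on success. For counting measure times Lebesgue measure, $\Pi'$ lies in a fixed set of measure at most
$$\Omega=(2M')^2\,(2d^d)\,(d+1)^d.$$
In each row below, the given variables and $\Pi'$ determine the listed variables, in the order shown. For $\pi_{T+4}$, subtract the known $V$ and separate integer and fractional parts.

| Given | Recovered from $\Pi'$ | Measure of their range |
|---|---|---|
| $R^{\mathsf A}$ | $u^{\mathsf C},\ y^{\mathsf C},\ V^{\mathsf B},\ K_2^{\mathsf B},\ K_3^{\mathsf B}$ | $M^pM'd^{2d}$ |
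| $R^{\mathsf B}$ | $x^{\mathsf A},\ y^{\mathsf C},\ V^{\mathsf A},\ u^{\mathsf C},\ K_1^{\mathsf A}$ | $M^pM'd^{2d}$ |
| $R^{\mathsf C},V^{\mathsf B}$ | $x^{\mathsf A},\ V^{\mathsf A},\ K_1^{\mathsf A},\ K_2^{\mathsf B},\ K_3^{\mathsf B}$ | $(M')^2d^{2d}$ |

The listed variables are uniform and independent of the given ones. With the given variables fixed, the map from the listed variables to $\Pi'$ is injective and acts by translation on the continuous coordinate. It therefore preserves measure. Since $M'\ge M^p$, the conditional density of $\Pi'$ given any one elected record is at most $(M^pM'd^{2d})^{-1}$.

The mutual information between that record and $\Pi'$ is consequently at most
$$\log\frac{\Omega}{M^pM'd^{2d}}=\log\Big(8\big(1+\tfrac1p\big)^p\big(1+\tfrac1d\big)^d\Big)\le2+\log8.$$

Whether sample $i$ is elected, and in which role, is determined by $\Pi$ and its own labels. The records are independent of all labels. If the election succeeds and $i$ is not elected, conditioning on $\omega_i$ leaves the law of $\Pi'$ unchanged. Sample $i$ is elected with probability at most $3/n$.

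After a failure, the information about $\omega_i$ is the entropy difference $h(\sum_jV_j)-h(\sum_{j\ne i}V_j)\le d\log n$. Combining the cases,
$$I(\Pi';\omega_i\mid\Pi)\le\frac{3(2+\log8)+1}{n}<\frac{14}n.$$
Together with (12) and (13), this proves property 3. ∎

## References

[1] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan, "A theory of learning from different domains," *Machine Learning*, 2010.

[2] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[3] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.

[4] Y. Bu, S. Zou and V. V. Veeravalli, "Tightening mutual information based bounds on generalization error," arXiv:1901.04609.

[5] X. Wu, J. H. Manton, U. Aickelin and J. Zhu, "Information-theoretic analysis for transfer learning," *ISIT*, 2020, arXiv:2005.08697. Extended version: arXiv:2207.05377.

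[6] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy and G. K. Dziugaite, "Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization," arXiv:2212.13556.

[7] R. Livni, "Information theoretic lower bounds for information theoretic upper bounds," arXiv:2302.04925.

[8] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy, "Information complexity of stochastic convex optimization: Applications to generalization and memorization," arXiv:2402.09327.

[9] H. Harutyunyan, G. Ver Steeg and A. Galstyan, "Formal limitations of sample-wise information-theoretic generalization bounds," arXiv:2205.06915.

[10] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, 1959.

[11] S. Artstein, K. Ball, F. Barthe and A. Naor, "Solution of Shannon's problem on the monotonicity of entropy," *J. Amer. Math. Soc.*, 2004.

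[12] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Inf. Theory*, 2017.

[13] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, 2000.

[14] S. Brendle, "The logarithmic Sobolev inequality for a submanifold in Euclidean space," arXiv:1908.10360.

[15] S. Brendle and M. Eichmair, "Proof of the Michael–Simon–Sobolev inequality using optimal transport," arXiv:2205.10284.

[16] R. J. McCann and B. Pass, "Optimal transportation between unequal dimensions," *Arch. Ration. Mech. Anal.*, 2020.

[17] Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi and A. Paskin-Cherniavsky, "On the power of correlated randomness in secure computation," *TCC*, 2013.

[18] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[19] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[20] R. J. McCann, "Existence and uniqueness of monotone measure-preserving maps," *Duke Math. J.*, 1995.
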